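\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cn}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\dlliter}{\ensuremath{\textit{DL-Lite}_{R}}}
\newcommand{\ACz}{\ensuremath{\mathrm{AC}^0}}
\newcommand{\dyn}{\ensuremath{\mathsf{dynCQE}}}
\newcommand{\cl}[1]{\mathsf{cl}_{\T}(#1)}
\newcommand{\len}{\mathit{len}}
\newcommand{\val}{\mathit{val}}
\newcommand{\score}{\mathit{score}}
\newcommand{\SOC}{\mathit{StCens}}
\newcommand{\EntQ}{\mathit{EntQ}}
\newcommand{\AtLeast}{\mathit{AtLeast}}
\newcommand{\PR}{\mathit{PerfectRef}}
\newcommand{\Brave}{\mathit{BraveRef}}
\newcommand{\StateRef}{\mathit{StateRef}}
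\newcommand{\AtomRewr}{\mathit{AtomRewr}}
\newcommand{\Unify}{\mathit{Unify}}
\newcommand{\treats}{\mathsf{treats}}
\newcommand{\operates}{\mathsf{operatesOn}}
\newcommand{\Onc}{\mathsf{Oncologist}}
\newcommand{\ann}{\mathsf{ann}}
\newcommand{\bob}{\mathsf{bob}}
\newcommand{\eve}{\mathsf{eve}}

\begin{document}

\title{Dynamic CQE in \dlliter:\\ A Short Proof of First-order Rewritability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of First-order Rewritability for Dynamic CQE}
\institute{}
\maketitle
\sloppy

\begin{abstract}
In dynamic Controlled Query Evaluation (CQE), an ontology confirms a query whenever it can do so compatibly with a confidentiality policy and with its earlier answers. Bonatti et al.\ showed that, for \dlliter\ TBoxes, denial policies and finite sequences of Boolean unions of conjunctive queries, these answers are first-order rewritable. They can thus be computed in \ACz\ when only the ABox varies. We give a short, self-contained proof of this theorem. The idea is to read the sequence of answers as one binary number. This number never decreases when the ABox grows, and it is already attained on a subset of the ABox of bounded size. The rewriting therefore only has to test which of finitely many small ABoxes occur in the data. The argument does not inspect the denials, so a rewriting exists even when the policy is any finite set of first-order sentences consistent with the TBox.
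\end{abstract}

\section{Introduction}
\label{sec:introduction}

An ontology that is open to queries can give away more than the facts it stores, since users may combine its answers with its axioms. Controlled query evaluation (CQE) counters this risk by means of a \emph{policy}, which says what must stay secret, and a \emph{censor}, which determines what can be disclosed. Usually several incomparable censors are available, and one has to choose among them.

Building on the ``longest honeymoon'' idea of Biskup and Bonatti~\cite{BiBo04}, Bonatti et al.~\cite{BCLMRSS22} let the queries make this choice. Their semantics, \dyn, starts from all optimal censors. It confirms a query if some remaining censor supports it, and in that case discards the censors that do not. Their main theorem~\cite[Theorem~7]{BCLMRSS22} concerns \dlliter, the logic behind OWL~2~QL. Given a TBox, a policy made of denials and a sequence $q_1,\ldots,q_n$ of Boolean unions of conjunctive queries, it provides for each $q_i$ a first-order (FO) sentence that is true in an ABox consistent with the TBox exactly when \dyn\ confirms $q_i$.

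The proof in~\cite{BCLMRSS22} builds this sentence in three layers, each with its own correctness argument. The first unifies reformulated queries with reformulated denials, in order to recognize matches that respect the policy. The second guesses the earlier answers and checks the guess. The third transfers the result from the deductive closure of the ABox to the ABox itself.

In this paper we prove the theorem without reformulating any query or denial. We write the $n$ answers as a binary number, which we call the \emph{score} of the ABox. A single answer does not depend monotonically on the data, but the score does, because it is a maximum over all censors (Section~\ref{sec:framework}). Moreover, that maximum is reached on a subset of the ABox with no more atoms than the queries have. So we compute in advance the scores of all ABoxes of that size, up to renaming, and let the rewriting look for the best one that occurs in the data (Section~\ref{sec:fo-rewritability}). The policy, the history and the closure all enter only through this finite table. The proof consists of two short lemmas and a standard property of \dlliter, which is proved in Section~\ref{sec:preliminaries}. The rewriting is explicit, computable and of singly exponential size.

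Section~\ref{sec:variants}, on which the proof does not depend, treats stored answers and arbitrary FO policies. It also recovers the particular sentence of~\cite{BCLMRSS22}, after correcting a misprint. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

We use unary and binary predicates and a countably infinite set of constants. An \emph{ABox} is a finite set of ground atoms. A \dlliter\ \emph{TBox}~\cite{CDLLR07} is a finite set of positive inclusions $B_1\sqsubseteq B_2$, $R_1\sqsubseteq R_2$ and negative inclusions $B_1\sqsubseteq\neg B_2$, $R_1\sqsubseteq\neg R_2$. Here each $R_j$ is a binary predicate or its inverse, and each $B_j$ is a unary predicate or the domain $\exists R$ of such an $R$. All our TBoxes are of this kind; in particular, they contain no constants.

Consistency and entailment ($\models$) have their usual FO meaning. For a TBox $\T$ and an ABox $\A$, the closure $\cl{\A}$ consists of the ground atoms that follow from $\T\cup\A$. An FO sentence, possibly with equality, is \emph{true in $\A$} if it holds in the structure whose elements are the constants and whose facts are exactly those of $\A$.

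A \emph{Boolean conjunctive query} (BCQ) is the existential closure of a non-empty conjunction of atoms, which may contain constants. A \emph{Boolean union of conjunctive queries} (BUCQ) $q$ is a finite disjunction of BCQs, and $\len(q)$ is the largest number of atoms in one of them. A \emph{denial} is a sentence $q\rightarrow\bot$ with $q$ a BCQ, and a \emph{policy} $\Pol$ is a finite set of denials. If $q(\Pol)$ is the disjunction of the denied BCQs, then $\T\cup\Pol\cup\A$ is consistent iff $\T\cup\A\not\models q(\Pol)$.

Consistency of $\T\cup\A$ and entailment of BUCQs from $\T\cup\A$ are decidable~\cite{CDLLR07}. We need only one further property of \dlliter. It is well known, and can be read off the algorithm $\PR$ of~\cite{CDLLR07}, which never lengthens a conjunctive query. For completeness we give the usual chase argument.

\begin{proposition}
\label{pro:support}
Let $\T\cup\A$ be consistent. Then $\cl{\A}$ uses only predicates and constants of $\T\cup\A$, and so is finite. If $\T\cup\A\models q$ for a BUCQ $q$, then $\T\cup\B\models q$ for some $\B\subseteq\A$ with at most $\len(q)$ atoms, all of whose predicates occur in $\T$ or $q$.
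\end{proposition}
\begin{proof}
Each positive inclusion is a rule with a single premise; for instance, $\exists P^-\sqsubseteq\exists R$ is $P(y,x)\rightarrow\exists z\,R(x,z)$. For $\alpha\in\A$, let $M_\alpha$ be the possibly infinite set of atoms obtained by closing $\{\alpha\}$ under these rules, taking a globally fresh element for each existential witness. For $\B\subseteq\A$, put $M_\B=\bigcup_{\alpha\in\B}M_\alpha$. By following the rule applications, we can map $M_\B$ homomorphically into any model of $\T\cup\B$.

Since rules have one premise, $M_\A$ satisfies the positive inclusions. It also satisfies the negative ones, as a violation would carry over to every model of $\T\cup\A$. Thus $M_\A$ is a model of $\T\cup\A$. In particular $\cl{\A}\subseteq M_\A$, which gives the first claim.

If $\T\cup\A\models q$, some disjunct of $q$ has a match in $M_\A$. For each matched atom choose an $\alpha$ such that $M_\alpha$ contains it, and let $\B$ collect these at most $\len(q)$ choices. Then $q$ holds in $M_\B$, so $\T\cup\B\models q$. Finally, if the predicate of a chosen $\alpha$ does not occur in $\T$, then $M_\alpha=\{\alpha\}$, so it occurs in $q$. \qed
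\end{proof}

\section{Framework}
\label{sec:framework}

We first recall the semantics defined in~\cite{BCLMRSS22}. A \emph{CQE instance} $\E=\tup{\T,\Pol,\A}$ consists of a TBox, a policy and an ABox such that $\T\cup\Pol$ and $\T\cup\A$ are both consistent.

\begin{definition}[Censor]
\label{def:censor}
A set $\Cn\subseteq\cl{\A}$ is a \emph{censor} for $\E$ if $\T\cup\Pol\cup\Cn$ is consistent. A censor is \emph{optimal} if it is maximal under inclusion.
\end{definition}

The empty set is a censor, and so is every subset of a censor. As $\cl{\A}$ is finite, every censor is contained in an optimal one.

\begin{definition}[Dynamic CQE]
\label{def:dyn}
Let $\Q=\tup{q_1,\ldots,q_n}$ be a sequence of BUCQs. The \emph{state} after $j$ queries is $\St_j=\tup{\E,\tup{q_1,\ldots,q_j}}$. Let $\SOC(\St_0)$ be the set of optimal censors for $\E$. For $1\le j\le n$, let
\[
\SOC(\St_j)=\{\Cn\in\SOC(\St_{j-1})\mid \T\cup\Cn\models q_j\}
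\]
if this set is non-empty, and $\SOC(\St_j)=\SOC(\St_{j-1})$ otherwise. The state $\St_n$ \emph{entails} $q_i$, written $q_i\in\EntQ(\St_n)$, if $\T\cup\Cn\models q_i$ for all $\Cn\in\SOC(\St_n)$.
\end{definition}

From now on we fix $\T$, $\Pol$ and $\Q$, with $\T\cup\Pol$ consistent and $n\ge 1$. Only the ABox varies, so we speak simply of censors for $\A$. Numbers below $2^n$ are written with $n$ binary digits, the first being the most significant.

\begin{definition}[Score]
The \emph{value} $\val(\Cn)$ of an ABox $\Cn$ is the number whose $j$-th digit is $1$ iff $\T\cup\Cn\models q_j$. The \emph{score} of an ABox $\A$ consistent with $\T$ is
\[
\score(\A)=\max\{\val(\Cn)\mid \Cn\text{ is a censor for }\A\}.
\]
\end{definition}

Definition~\ref{def:dyn} finds this maximum one digit at a time. This observation is a numerical form of the maximal cooperativity property of~\cite{BCLMRSS22}.

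\begin{lemma}
\label{lem:digits}
$q_i\in\EntQ(\St_n)$ iff the $i$-th digit of $\score(\A)$ is $1$.
\end{lemma}
\begin{proof}
Enlarging a censor cannot lower its value, so $\score(\A)$ is the largest value of an optimal censor. Step $j$ of Definition~\ref{def:dyn} keeps exactly those remaining censors whose value has the largest $j$-th digit. Binary numbers are ordered lexicographically, so $\SOC(\St_n)$ is the non-empty set of optimal censors of value $\score(\A)$. \qed
\end{proof}

\begin{example}
\label{ex:clinic}
A clinic wishes to conceal that anyone treats themselves or is treated by an oncologist:
\[
\begin{array}{l}
\T=\{\operates\sqsubseteq\treats\},\\
\Pol=\{(\exists x\,\treats(x,x))\rightarrow\bot,\ \ (\exists x,y\,(\treats(x,y)\wedge\Onc(x)))\rightarrow\bot\}.
\end{array}
\]
Let $q_1=\exists x\,\Onc(x)$ and $q_2=\exists x,y\,\treats(x,y)$. The ABox $\{\operates(\ann,\bob)\}$ has score $01$. If we add $\Onc(\ann)$, a censor can support either query but not both, and the score becomes $10$. If we also add $\Onc(\eve)$, it becomes $11$. The answer to $q_2$ goes from yes to no and back, while the score increases. \qed
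\end{example}

\section{First-order Rewritability through Small ABoxes}
\label{sec:fo-rewritability}

Let $k=\len(q_1)+\cdots+\len(q_n)$. We call an ABox \emph{small} if it has at most $k$ atoms and all its predicates occur in $\T$ or $\Q$. The key step is that small subsets determine the score.

\begin{lemma}
\label{lem:small}
If $\T\cup\A$ is consistent, then
\[
\score(\A)=\max\{\score(\B)\mid \B\subseteq\A,\ \B\text{ small}\}.
\]
\end{lemma}
\begin{proof}
If $\B\subseteq\A$, every censor for $\B$ is a censor for $\A$, so $\score(\B)\le\score(\A)$.

Conversely, let $\Cn$ be a censor for $\A$ of value $\score(\A)$. For each $q_j$ entailed by $\T\cup\Cn$, Proposition~\ref{pro:support} selects at most $\len(q_j)$ atoms of $\Cn$ that suffice to entail it. The selected atoms form a small censor $\Cn'\subseteq\Cn$ of the same value. Each atom of $\Cn'$ is in turn a query of length $1$ entailed by $\T\cup\A$. Applying Proposition~\ref{pro:support} to these queries gives a small $\B\subseteq\A$ with $\Cn'\subseteq\cl{\B}$. Then $\Cn'$ is a censor for $\B$, so $\score(\B)\ge\val(\Cn')=\score(\A)$. \qed
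\end{proof}

It remains to say in FO logic which small ABoxes occur in $\A$. Let $K$ be the set of constants of $\Pol$ and $\Q$, and fix $2k$ constants $c_1,\ldots,c_{2k}$ outside $K$.

\begin{definition}[Pattern]
A \emph{pattern} is a small ABox $\B$ that is consistent with $\T$ and has all its constants in $K\cup\{c_1,\ldots,c_{2k}\}$. The sentence $\delta_\B$ is obtained from the conjunction of the atoms of $\B$ by turning the $c_j$ that occur in it into existentially quantified variables, and adding inequalities that make these variables different from each other and from the constants in $K$. For $0\le m\le 2^n$, let
\[
\AtLeast_m=\bigvee\{\delta_\B\mid \B\text{ is a pattern and }\score(\B)\ge m\}.
\]
\end{definition}

There are finitely many patterns, so this is an FO sentence. As usual, empty conjunctions are true and empty disjunctions are false. We can now prove the main result.

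\begin{theorem}
\label{thm:main}
Let $\T$ be a \dlliter\ TBox, $\Pol$ a policy consistent with $\T$, and $\Q=\tup{q_1,\ldots,q_n}$ a sequence of BUCQs. For $1\le i\le n$, let $D_i$ be the set of numbers below $2^n$ whose $i$-th digit is $1$, and let
\[
\Phi_i=\bigvee_{m\in D_i}\big(\AtLeast_m\wedge\neg\AtLeast_{m+1}\big).
\]
Then $\Phi_i$ is computable from $\T$, $\Pol$, $\Q$ and $i$. For every CQE instance $\E=\tup{\T,\Pol,\A}$, we have $q_i\in\EntQ(\tup{\E,\Q})$ iff $\Phi_i$ is true in $\A$.
\end{theorem}
\begin{proof}
Call a permutation $\pi$ of the constants a \emph{renaming} if it fixes $K$ pointwise. A renaming leaves $\T$, $\Pol$ and $\Q$ unchanged, so it preserves consistency with $\T$ and preserves scores. By construction, $\delta_\B$ is true in $\A$ iff $\pi(\B)\subseteq\A$ for some renaming $\pi$. A small ABox mentions at most $2k$ constants, so the small subsets of $\A$ are exactly the renamed patterns contained in $\A$. Lemma~\ref{lem:small} therefore reads
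\[
\score(\A)=\max\{\score(\B)\mid \B\text{ is a pattern and }\delta_\B\text{ is true in }\A\}.
\]
Hence $\AtLeast_m$ is true in $\A$ iff $\score(\A)\ge m$, and $\Phi_i$ is true in $\A$ iff $\score(\A)\in D_i$. By Lemma~\ref{lem:digits}, this is the claimed equivalence.

Listing the patterns, their censors and the values of those censors takes finitely many consistency and BUCQ entailment tests, all of them decidable. So $\Phi_i$ is computable. \qed
\end{proof}

Every variable of $\delta_\B$ occurs in one of its relational atoms, so the quantifiers of $\Phi_i$ need only range over the constants of $\A$. A fixed sentence of this kind can be evaluated in \ACz~\cite{AHV95}. Entailment in a state is thus in \ACz\ in data complexity, that is, for fixed $\T$, $\Pol$ and $\Q$.

As for size, let $s\ge 2$ bound the total number of symbols in $\T$, $\Pol$ and $\Q$, so that $n\le k\le s$. Patterns draw on at most $s$ predicates and $3s$ constants, so there are at most $(9s^3+1)^k$ of them. Each $\delta_\B$ has $O(s^2)$ symbols, and hence $\Phi_i$ has $s^{O(k)}$ symbols. The sentence of~\cite{BCLMRSS22} is exponential too, as it has $2^{i-1}$ disjuncts.

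\begin{example}
In Example~\ref{ex:clinic} we have $k=2$ and $K=\emptyset$. Let $\tau(x,y)$ abbreviate $(\treats(x,y)\vee\operates(x,y))\wedge x\ne y$. After merging disjuncts, we get
\[
\begin{array}{l}
\AtLeast_1\equiv\exists z\,\Onc(z)\vee\exists x,y\,\tau(x,y),\\
\AtLeast_2\equiv\exists z\,\Onc(z),\\
\AtLeast_3\equiv\exists x,y,z\,(\tau(x,y)\wedge\Onc(z)\wedge z\ne x).
\end{array}
\]
Since $\AtLeast_4$ is false, $q_2$ is entailed iff $(\AtLeast_1\wedge\neg\AtLeast_2)\vee\AtLeast_3$ is true in the ABox. \qed
\end{example}

\section{Variants and Extensions}
\label{sec:variants}

A running system can remember the answers it has given, and~\cite[Theorem~8]{BCLMRSS22} uses them to shorten the rewriting. In our setting a single BUCQ with inequalities is then enough.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, let $m<2^n$ be the odd number whose $j$-th digit, for $j<n$, is $1$ iff $q_j\in\EntQ(\St_{n-1})$. Then $q_n\in\EntQ(\St_n)$ iff $\AtLeast_m$ is true in $\A$.
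\end{corollary}
\begin{proof}
Dropping the last digit commutes with taking maxima. So, by Lemma~\ref{lem:digits} for the first $n-1$ queries, $\score(\A)$ is $m-1$ or $m$. By the same lemma for $\Q$, it is $m$ iff $q_n\in\EntQ(\St_n)$. \qed
\end{proof}

Bonatti et al.\ ask whether \dyn\ can accommodate policies richer than denials. Our proof used the form of $\Pol$ only to decide whether a given set is a censor. It therefore also establishes the following.

\begin{corollary}
Let $\T$ be a \dlliter\ TBox, $\Q$ a finite sequence of BUCQs, and $\Pol$ any finite set of FO sentences consistent with $\T$. With Definitions~\ref{def:censor} and~\ref{def:dyn} unchanged, the equivalence in Theorem~\ref{thm:main} still holds, and entailment in a state is in \ACz\ in data complexity. The sentence $\Phi_i$ can be computed given a procedure that decides the consistency of $\T\cup\Pol\cup\Cn$ for ABoxes $\Cn$.
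\end{corollary}

Finally, \cite[Theorem~7]{BCLMRSS22} is stated for one particular rewriting. For readers interested in that sentence, we show that it too tests the digits of the score. It uses two published algorithms. For a BUCQ $p$, the BUCQ $\PR(p,\T)$ is true in an ABox $\Cn$ consistent with $\T$ iff $\T\cup\Cn\models p$~\cite{CDLLR07}. For an FO sentence $\phi$, the sentence $\AtomRewr(\phi,\T)$, obtained by reformulating each atom separately, is true in an ABox $\A$ consistent with $\T$ iff $\phi$ is true in $\cl{\A}$~\cite{CLRS20}.

Let $\Pol$ again consist of denials. Take BCQs $r=\exists\bar x\,\mathit{conj}_r(\bar x)$ and $d$ with disjoint variables. Consider the maps $h$ from the atoms of $d$ to those of $r$ for which all the pairs $(\alpha,h(\alpha))$ can be unified simultaneously. For each such $h$, let $\sigma_h$ be an idempotent most general unifier that sends the variables of $r$ and $d$ to constants or to variables in $\bar x$. For $I\subseteq\{1,\ldots,i-1\}$ and $j\le i$, let $p_{I,j}$ be the conjunction of $q_j$ and all $q_\ell$ with $\ell\in I$ and $\ell<j$, written as a BUCQ. Define
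\begin{align*}
\Unify(r,d)&=\bigvee_h\ \bigwedge_{x\in\bar x}x=\sigma_h(x),\\
\Brave(p)&=\bigvee_{r}\exists\bar x\,\Big(\mathit{conj}_r(\bar x)\wedge\neg\bigvee_{d}\Unify(r,d)\Big),\\
\StateRef(i,I)&=\Brave(p_{I,i})\wedge\bigwedge_{j<i,\ j\notin I}\neg\Brave(p_{I,j}),
\end{align*}
where $r$ ranges over the disjuncts of $\PR(p,\T)$ and $d$ over those of $\PR(q(\Pol),\T)$.

In~\cite[Definition~5]{BCLMRSS22} the disjunction over $d$ is printed as a conjunction, which must be a misprint. Indeed, let $\T=\emptyset$, let $\Pol$ deny both $\exists x\,A(x)$ and $\exists x\,B(x)$, and let $q_1=A(a)$. The printed sentence is true in $\{A(a)\}$, although the only censor is empty.

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:main}, and with $\Brave$ as above, $q_i\in\EntQ(\St_n)$ iff $\AtomRewr(\bigvee_I\StateRef(i,I),\T)$ is true in $\A$.
\end{proposition}
\begin{proof}
An assignment $\nu$ of constants to $\bar x$ satisfies the equalities for $h$ iff it extends to a unifier of the pairs $(\alpha,h(\alpha))$. In one direction $\nu\circ\sigma_h$ is such an extension; in the other, every unifier $\theta$ satisfies $\theta=\theta\circ\sigma_h$. So $\nu$ satisfies $\Unify(r,d)$ iff $d$ is true in the ground instance $\nu(r)$. Hence $\Brave(p)$ is true in $\cl{\A}$ iff some ground instance of a disjunct of $\PR(p,\T)$ is a censor. As subsets of censors are censors, this holds iff $\T\cup\Cn\models p$ for some censor $\Cn$.

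Let $u$ be the $i$-digit word with ones exactly at $I\cup\{i\}$. An $i$-digit word exceeds $u$ iff, for some $j<i$ outside $I$, it has ones at $j$ and at all positions of $I$ before $j$. Over $\cl{\A}$, the negated conjuncts of $\StateRef(i,I)$ thus say that no censor has a value whose first $i$ digits exceed $u$. Given this, the remaining conjunct says that some censor has a value beginning with $u$. So $\StateRef(i,I)$ is true in $\cl{\A}$ iff $\score(\A)$ begins with $u$. The claim follows from Lemma~\ref{lem:digits} and the property of $\AtomRewr$. \qed
\end{proof}

\section{Related Work}
\label{sec:related}

The semantics and the rewritability theorem are due to Bonatti et al.~\cite{BCLMRSS22}. So is the lexicographic description of the surviving censors behind Lemma~\ref{lem:digits}, which they use to justify the semantics and not to derive the rewriting. What we add is Lemma~\ref{lem:small} and the proof that it makes possible. A later journal article~\cite{AIJ25} studies several maximally cooperative semantics, retains the \ACz\ bound for BUCQs, and shows that open queries are intractable in general. We have not consulted its full text, so our comparison of proofs refers to~\cite{BCLMRSS22}.

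Asking whether some censor supports a query is a form of brave reasoning over an inconsistent ontology. Bienvenu and Rosati~\cite{BiRo13} obtain a general tractability result for FO-rewritable ontology languages, under families of inconsistency-tolerant semantics that include the brave one. The idea of exploiting consistent supports of bounded size comes from that line of work. Invoking such a result in place of $\Brave$ would still leave the history and the closure to be handled, whereas Lemma~\ref{lem:small} covers them in the same step.

Enumerating configurations of constant size is likewise an established route to a rewriting; Bienvenu and Mani\`ere~\cite{BiMa25} take it for cost-based semantics. The sentences $\AtLeast_m$ follow a classical recipe of finite model theory, which defines a class closed under extensions by listing its minimal members when these are finitely many (see, e.g.,~\cite{ADG05}).

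Policies beyond denials have been studied for static CQE, for instance as epistemic dependencies~\cite{CLMRS24}. These are not covered by our extension to FO policies, because a subset of a censor may violate such a dependency.

\section{Conclusions}
\label{sec:conclusions}

For \dlliter\ TBoxes and BUCQs, the FO rewritability of \dyn\ follows from one fact: the sequence of answers on an ABox is the lexicographic maximum of the sequences of answers on its small subsets. The form of the policy matters only for computing the resulting finite table.

Our aim was a simple proof, and we make no claim that enumerating all patterns is efficient. A pattern can be omitted if one of its proper subsets has the same score. How to generate the remaining ones incrementally, as queries arrive, is a natural question for an implementation.

\end{document}
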